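# EXACT FINITE-MEMORY VALUE ITERATION FOR ALMOST ALL SAFETY THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under threshold-based safety constraints, value functions have horizon-independent size when the state space is finite. For continuous state spaces the known bound is exponential in the horizon. We ask for how many thresholds the two cases really differ. We consider deterministic contracting dynamics, $d$ Lipschitz safety rewards, and goal rewards determined by the action. We prove that, outside a closed set of thresholds of Hausdorff dimension $d-1$, a finite model is exact: it gives safe and optimal plans for every horizon and every goal reward at once. A model with $\mathrm{poly}(1/\eta)$ states serves all but an $\eta$ fraction of the thresholds in any bounded box. The proof rests on a new theorem about the letter counts of words with prescribed factors.

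## 1 INTRODUCTION

A drug accumulates in the body and then decays. Its side effects depend on the whole treatment history, although old doses matter exponentially little. A doctor who must keep side effects within a patient's tolerance might remember only the last few doses and leave a small safety margin. One expects this to cost something over a long treatment, since some safe schedules will be rejected. We show that for almost every tolerance, enough memory makes the cost exactly zero, however long the treatment lasts.

The question comes from *Multi-Objective Value Iteration with Parameterized Threshold-Based Safety Constraints* (Anonymous). That work represents the optimal value as a piecewise constant function of a threshold vector $\delta\in\mathbb R^d$. Its finite-state representation, DecRect, has size bounded independently of the horizon $T$. Its bound for the continuous counterpart, ContDecRect, is exponential in $T$. Do the new discontinuities eventually spread through the threshold space? For contracting dynamics and action-dependent goals, we prove that all of them, over all horizons, lie in one closed set of dimension $d-1$. This is the dimension of the boundary of a single rectangle.

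Our finite model is the mode-sequence abstraction of Le Corronc et al. (2013). Guarantees for such abstractions compare the computed controller with the optimum under a perturbed specification (Girard, 2012). Here that leaves room for a loss proportional to $T$.

The closest exact result we know is that of Boyland et al. (2016). They prove that, for Lebesgue almost every $\beta$, the digit frequencies of $\beta$-expansions form a locally constant rational polytope. Their proof uses the lexicographic structure of that family. We treat arbitrary contracting systems and several constraints, obtain exact counts at every length, and find the dimension of the exceptional set.

In ergodic optimization, Bressaud & Quas (2007) show that periodic orbits approximate optimal averages faster than any power of the period. Contreras (2016) and Hao et al. (2026) obtain exact periodicity for typical rewards in an infinite-dimensional space. In our problem the system and rewards are arbitrary and fixed, and only the thresholds vary.

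Our contributions are:

- A finite model that is exact for all horizons, outside a set of thresholds of optimal dimension.
- A polynomial bound on the size of the model for a random threshold.
- A description of letter counts by only $2^{\alpha N}$ sets at a suitable memory length $N$, for any $\alpha>0$. The normal form of To (2010) for automata gives $2^{O(N)}$ sets. An arbitrarily small exponent is what the dimension bound needs.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 proves the result on words, and Section 5 applies it. Section 6 concludes. The lemmas are proved in the Appendix.

## 2 PRELIMINARIES

We use the Euclidean norm on count vectors and the maximum norm on thresholds. Inequalities between vectors or functions are coordinatewise, and $\mathbf 1=(1,\dots,1)$. Logarithms are binary unless a base is shown.

Fix an alphabet of $k\ge2$ letters. The *count vector* $p(w)\in\mathbb Z^k$ lists the number of occurrences of each letter in $w$. The factors of a cyclic word are the subwords of its periodic repetition.

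**Definition 1.** *For a cyclic word $w$, let $\mathcal R_N(w)$ be the set of count vectors of the cyclic words that have the same set of factors of length $N+1$ as $w$.*

The de Bruijn graph at *level* $N$ has the words of length $N$ as vertices. Each word of length $N+1$ is an edge from its prefix to its suffix, labelled by its last letter. A *circulation* $\phi$ is a real function on edges, of either sign, whose inflow equals its outflow at every vertex. Its vector $p(\phi)\in\mathbb R^k$ sums $\phi$ over the edges with each label. We write $|\phi|$ for the edgewise absolute value.

Taking suffixes and summing projects edge functions to any lower level. This preserves circulations, integrality, vectors, and bounds of the form $\sum_i|\phi_i|\le\nu$. We use the same symbol for a circulation and its projections.

The factor counts of a cyclic word $w$ form a nonnegative integer circulation $\mu$ at every level, with $p(\mu)=p(w)$. By Euler's theorem, every nonnegative integer circulation at level $N$ with the same support as $\mu$ has its vector in $\mathcal R_N(w)$.

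A circulation *conforms* to $\phi$ if each of its nonzero entries has the sign of the corresponding entry of $\phi$. Here, in Section 4 and in the Appendix, implied constants depend only on $k$. The following facts are standard.

**Lemma 1.** *At level $N\ge1$:*

*(a) A nonnegative circulation is a positive combination of at most $k^{N+1}$ simple directed cycles.*

*(b) Let $\Lambda$ be the lattice generated by independent integer vectors of norm at most $2^N$. If $p(\phi)\in\operatorname{span}\Lambda$, then $\phi$ is a positive combination of at most $k^{N+1}$ integer circulations that conform to $\phi$, have entries of size $2^{O(N)}$, and have vectors in $\Lambda$.*

*(c) If an integer circulation has vector $z$ with $|z|\le2^N$, then so does one with entries of size $2^{O(N)}$ and no larger support.*

*(d) Let $F$ be an edge set, $R\ge1$, and $\beta:F\to\frac12\mathbb Z\cap[0,R]$. The vectors of circulations that vanish off $F$ and are at least $\beta$ on $F$ form a polyhedron defined by integer inequalities with coefficients of size $(2^NR)^{O(1)}$.*

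## 3 SETUP

Let $A$ be a finite action set and $S$ a bounded metric space with initial state $s_0$. Action $a$ moves state $s$ to $g_a(s)$, returns safety rewards $r(s,a)\in\mathbb R^d$, and earns a goal reward $c_a$. We assume that each $g_a$ is $\lambda$-Lipschitz, where $0<\lambda<1$, and that each $r(\cdot,a)$ is Lipschitz. This includes affine dynamics that contract in a common norm, in any dimension, with affine safety rewards.

A *plan* is a finite word over $A$, executed from $s_0$. It is *$\delta$-safe* if $r(s,a)\ge\delta$ at every step. Define
$$\mathcal P(\delta)=\{p(w):w\text{ is }\delta\text{-safe}\},\qquad V^T(\delta,c)=\max\Big\{c\cdot x:x\in\mathcal P(\delta),\ \sum_a x_a=T\Big\},$$
with $\max\emptyset=-\infty$. The set $\mathcal P(\delta)$ shrinks as $\delta$ increases. It determines the value for every horizon and every $c$. In particular it covers all weightings of several action rewards, in the sense of Lizotte et al. (2012).

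The finite model $\mathcal A_m$ has the words of length at most $m$ as states and starts at the empty word. An action is appended to the state, and the last $m$ letters are kept. The safety rewards at a word $u$ are those at the state reached from $s_0$ by $u$. Let $\mathcal P_m(\delta)$ be the set of count vectors of its $\delta$-safe plans.

Fix $K>0$ bounding $|r(s,a)-r(s',a)|$ for all $s,s',a$ through the product of the Lipschitz constant and $\operatorname{diam}S$, and put $\varepsilon_m=K\lambda^m$. After two histories with the same last $m$ actions, the safety rewards of any action differ by at most $\varepsilon_m$. Hence
$$\mathcal P(\delta+2\varepsilon_m\mathbf 1)\subseteq\mathcal P_m(\delta+\varepsilon_m\mathbf 1)\subseteq\mathcal P(\delta),\tag{1}$$
and the same inclusions hold for the plans themselves.

**Problem Statement.** Let $E$ be the closed set of thresholds at which $\mathcal P$ is not locally constant. It contains every discontinuity of every $V^T(\cdot,c)$. How large can $E$ be, and when does one finite model solve all horizons exactly?

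**Theorem 1.** *For every system as above:*

*(a) $E$ has Hausdorff dimension $d-1$.*

*(b) There is $\kappa>0$, depending only on $|A|$ and $\lambda$, such that the points of any bounded box within distance $\varepsilon$ of $E$ have volume $O(\varepsilon^\kappa)$.*

*(c) If $\operatorname{dist}(\delta,E)>2\varepsilon_m$, then $\mathcal P_m(\delta+\varepsilon_m\mathbf 1)=\mathcal P(\delta)$. For every $T$ and $c$, any optimal plan of $\mathcal A_m$ at threshold $\delta+\varepsilon_m\mathbf 1$ is then $\delta$-safe and optimal in the original system.*

Thus, for $\delta\notin E$, the set $\mathcal P(\delta)$ consists of the counts of a regular language. By Parikh (1966) it is semilinear, that is, a finite union of translates of finitely generated submonoids of $\mathbb N^A$.

**Example 1.** The safe plans themselves need not stabilize. Take $S=[-1,1]$ and $s_0=0$. For $a\in\{0,1\}$ let $g_a(s)=(s+a)/2$ and $r(s,a)=1+s$. Add an action $2$ with $g_2(s)=-1$ and $r(s,2)=s$. For $0<\delta<1$, a safe plan is a binary word, optionally followed by $2$ if the state has reached at least $\delta$. Distinct thresholds give distinct languages, so all but countably many of these languages are nonregular.

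## 4 COUNTS OF WORDS WITH PRESCRIBED FACTORS

**Theorem 2.** *For every $k\ge2$ and $\alpha>0$, there are integers $C,n_*$ and families $\mathcal F_N$, each of at most $2^{\alpha N}$ subsets of $\mathbb Z^k$, with the following property. For every cyclic word $w$ and every $n\ge n_*$, there are $N\in[n,Cn]$ and $\Sigma\in\mathcal F_N$ such that*
$$p(w)\in\Sigma\subseteq\mathcal R_N(w).$$

There is no bound on the length of $w$. Fix $w$ and its circulation $\mu$, and write $v=p(w)$.

### 4.1 Windows

A *window* is a pair of positive integers $(n,N)$ with $n\le N\le2^n$. Its *width* is $N/n$. A subwindow is a pair $(n',N')$ with $n\le n'\le N'\le N$. Within a window, circulations are taken at level $N$.

We say that a conclusion holds *after narrowing* if, for every prescribed width, each sufficiently wide window has a subwindow of at least that width in which the conclusion holds. How wide is sufficient may depend only on $k$ and the prescribed width. We then rename the subwindow $(n,N)$.

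A bounded number of narrowings is again a narrowing. So is multiplying $n$ by a constant, and we use this silently to replace bounds $2^{O(n)}$ by $2^n$. Also, for any real $a$ and integer constant $D=D(k)$, after narrowing
$$|a|\le2^n\quad\text{or}\quad|a|\ge2^{DN}.\tag{2}$$
Indeed, to obtain width $J$, take $(DJn,N)$ if $|a|\le2^{DJn}$, and take $(n,Jn)$ otherwise. Both alternatives persist in subwindows.

**Definition 2.** *Let $\mathcal B_N=\{p(\phi):\phi\text{ a circulation at level }N,\ |\phi|\le\mu\}$. In the window $(n,N)$, a vector is* small *if it is integral and has norm at most $2^n$. It is* cheap *if it lies in $2^n\mathcal B_N$.*

The set $\mathcal B_N$ is convex and symmetric, contains $v$, and grows as $N$ decreases. So both properties persist in subwindows. A combination of boundedly many cheap vectors with coefficients of size $2^{O(n)}$ is cheap after narrowing.

Suppose a subspace $L$ has a small basis. By Cramer's rule, the coordinates of $x\in L$ in that basis have size at most $2^{O(n)}|x|$. The orthogonal projection onto $L^\perp$, multiplied by the Gram determinant of the basis, is an integer matrix $P_L$ with entries of size $2^{O(n)}$. In particular, integer vectors outside $L$ are at distance at least $2^{-O(n)}$ from $L$.

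### 4.2 Decomposition along Small Directions

The first lemma is the main step. It says that if the counts can be changed by a given amount modulo $L$, then they can be changed by a comparable amount along a small direction.

**Lemma 2.** *Let $L$ have a given small basis. Let $\nu,\phi$ be circulations with $|\phi|\le\nu$ and $M=\operatorname{dist}(p(\phi),L)>0$. After narrowing, there are a small $z\notin L$, finitely many integer circulations $\zeta$ with $p(\zeta)\in z+L$, and weights $x_\zeta>0$ such that*
$$\sum_\zeta x_\zeta\ge2^{-n}M,\qquad\sum_\zeta x_\zeta|\zeta|\le\nu.$$
*For one of these circulations, $z-p(\zeta)$ is an integer combination of the given basis.*

The next two lemmas remove the quotient by $L$ and supply integrality.

**Lemma 3.** *After narrowing, a given cheap vector can be written as $\sum_{l=1}^ka_lz_l$, where the $z_l$ are small and independent and every $a_lz_l$ is cheap.*

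**Lemma 4.** *Let $z\ne0$ be small and $az$ cheap. After narrowing, either $|a|\le2^n$, or there is an integer $1\le q\le2^n$ such that $qz$ is the vector of an integer circulation supported where $\mu\ge\sqrt{|a|}$.*

The conclusions of these lemmas also persist in subwindows.

### 4.3 Proof of Theorem 2

Start with the window $(n,Cn)$, where $n_*$ is chosen so that $Cn\le2^n$. We will choose integer constants $D_0$ and then $D\ge2D_0$, both depending only on $k$.

Apply Lemma 3 to $v$, and Lemma 4 to each term. Set aside the terms that satisfy the first alternative of Lemma 4. In each other term, replace $(a_l,z_l)$ by $(a_l/q_l,q_lz_l)$, change signs so that $a_l\ge0$, and round $a_l$ down to an integer. Apply (2) to each coefficient. Collect the terms set aside, the terms with $a_l\le2^n$, and the rounding errors into one vector $v_0$. We obtain
$$v=v_0+\sum_{l=1}^ja_lz_l,\qquad a_l\in\mathbb Z,\quad a_l\ge H:=2^{DN}.\tag{3}$$

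Here $0\le j\le k$, the vector $v_0$ is small, the $z_l$ are small and independent, and each $a_lz_l$ is cheap. Moreover $z_l=p(\zeta_l)$ for an integer circulation $\zeta_l$ supported where $\mu\ge\sqrt H$. By Lemma 1(c), its entries may be taken of size $2^{O(N)}$, with a constant independent of $D_0$ and $D$. The window is now fixed.

*Rounding.* Let $\Lambda=\sum_l\mathbb Zz_l$, $R=2^{D_0N}$ and $\beta=\frac12\min(\mu,R)$. Let $\Pi$ be the polyhedron of Lemma 1(d) for $F=\operatorname{supp}\mu$. We claim that
$$\Pi\cap(v+\Lambda)\subseteq\mathcal R_N(w).\tag{4}$$
We use the rounding argument of Cook et al. (1986). Let $x=p(\phi)\in v+\Lambda$, where $\phi\ge\beta$ is supported on $F$. Write $\phi-\mu=\sum_i\theta_i\chi_i$ by Lemma 1(b). The integer circulation
$$\phi'=\mu+\sum_i\lfloor\theta_i\rfloor\chi_i$$
lies between $\mu$ and $\phi$ on each edge. So it is supported on $F$ and is at least $\beta$.

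The vector $x-p(\phi')$ lies in $\Lambda$ and has norm $2^{O(N)}$. It therefore equals $\sum_lt_lz_l$ with integers $t_l$ of size $2^{O(N)}$. For $D_0$ large, the entries of $\sum_lt_l\zeta_l$ are less than $R/2$ in absolute value. They vanish except where $\beta=R/2$. Thus $\phi'+\sum_lt_l\zeta_l$ is an integer circulation with vector $x$, positive on $F$ and zero elsewhere. This proves (4).

*The set $\Sigma$.* Put $\gamma=2^{-n}/(8k)$. To define the *type* of a positive tuple $(b_1,\dots,b_j)$, clip each ratio $b_l/b_i$ to $[1/H,H]$ and record the integer part of its logarithm to base $1+\gamma$. Let
$$\Sigma=\Big\{v_0+\sum_lb_lz_l:\ b_l\in\mathbb Z,\ b_l\ge H,\ b\text{ has the type of }a\Big\}.$$
Then $v\in\Sigma\subseteq v+\Lambda$. By (4), it remains to show $\Sigma\subseteq\Pi$.

Take a defining inequality of $\Pi$. Its slack at $v_0+\sum_lb_lz_l$ has the form $f_0+\sum_{l\ge1}f_lb_l$. By Lemma 1(d), the coefficients are integers of size at most $H_1=2^{O(N)}$, with a constant independent of $D$. Choose $D$ so that $2kH_1\le\gamma H$.

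If $f_1=\dots=f_j=0$, the slack is the same as at $v\in\Pi$. Otherwise choose $i\ge1$ maximizing $a_i$ subject to $f_i\ne0$, and put
$$\sigma=\sum_{l\ge1}|f_l|a_l/a_i\ge1.$$
Since $v+\frac12\mathcal B_N\subseteq\Pi$, every point $v\pm2^{-n-1}a_lz_l$ lies in $\Pi$. The slack at $v$ is therefore at least $2^{-n-1}\max_l|f_l|a_l\ge4\gamma\sigma a_i$. It follows that
$$\sum_{l\ge1}f_la_l/a_i\ge4\gamma\sigma-\gamma.$$
Let $b$ be as in the definition of $\Sigma$. When $f_l\ne0$ we have $a_l/a_i\le1$, so equality of types gives
$$|b_l/b_i-a_l/a_i|\le\gamma a_l/a_i+2/H.$$
Using also $|f_0|/b_i\le\gamma$, we get
$$\frac{f_0+\sum_lf_lb_l}{b_i}\ge(4\gamma\sigma-\gamma)-(\gamma\sigma+\gamma)-\gamma=3\gamma(\sigma-1)\ge0.$$
Hence $\Sigma\subseteq\Pi$.

*Counting.* Given $(n,N)$, the set $\Sigma$ is determined by at most $k+1$ small vectors and a type. Since $N\le2^n$, there are $O(N/\gamma)^{k^2}=2^{O(n)}$ types, and hence $2^{O(n)}$ such sets. Let $\mathcal F_N$ contain all of them, over all windows $(n,N)$ of width at least $J$. If $J$ is a large enough multiple of $1/\alpha$, then $|\mathcal F_N|\le2^{\alpha N}$. Finally, choose $C$ so that the last window has width at least $J$. ∎

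## 5 VALUE FUNCTIONS FOR ALL HORIZONS

### 5.1 Proof of Theorem 1

Apply Theorem 2 to the alphabet $A\cup\{\#\}$, with the count of $\#$ written last. We first observe that
$$w\text{ is }\delta\text{-safe and }(x,1)\in\mathcal R_N(\#w)\quad\Longrightarrow\quad x\in\mathcal P(\delta-\varepsilon_N\mathbf 1).\tag{5}$$
Indeed, $(x,1)$ counts a cyclic word $\#w'$. Each letter of $w'$, together with its $N$ predecessors, also occurs in the cyclic word $\#w$. If those predecessors include $\#$, the two plans are in the same state. Otherwise they share their last $N$ actions. In both cases the safety rewards differ by at most $\varepsilon_N$.

For $\Sigma\in\mathcal F_N$, define the downward closed set
$$D_\Sigma=\{\delta:x\in\mathcal P(\delta)\text{ whenever }(x,1)\in\Sigma\}.$$
Let $\delta\in E$ and $n\ge n_*$. By monotonicity, there is a $(\delta-\varepsilon_{Cn}\mathbf 1)$-safe plan $w$ with $p(w)\notin\mathcal P(\delta+\varepsilon_{Cn}\mathbf 1)$. Theorem 2 for $\#w$, together with (5), gives $N\in[n,Cn]$ and $\Sigma\in\mathcal F_N$ such that
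$$\delta-2\varepsilon_N\mathbf 1\in D_\Sigma,\qquad\delta+\varepsilon_N\mathbf 1\notin D_\Sigma.\tag{6}$$

For fixed $N$ and $\Sigma$, no two solutions of (6) satisfy $\delta'\ge\delta+3\varepsilon_N\mathbf 1$. Divide $\mathbb R^d$ into grid cubes of side $\varepsilon_N$, and group them into chains under translation by $\varepsilon_N\mathbf 1$. The solutions meet at most four cubes in each chain. A bounded box meets $O(\varepsilon_N^{1-d})$ chains. So the part of $E$ in the box is covered by a collection consisting of
$$O(2^{\alpha N}\varepsilon_N^{1-d})\text{ cubes of side }\varepsilon_N,\quad\text{for each }N\in[n,Cn].\tag{7}$$

(a) Given $t>0$, choose $\alpha$ with $2^\alpha\lambda^t<1$. The sum of the $(d-1+t)$-th powers of the sides in (7) tends to zero as $n\to\infty$. Thus $\dim_HE\le d-1$. Conversely, the one-step plan $a$ shows that $E$ contains the boundary of $\{\delta:\delta\le r(s_0,a)\}$.

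(b) Take $2^\alpha=\lambda^{-1/2}$, and apply (7) to a slightly larger box. For large $n$, the tripled cubes cover the points of the original box within $\varepsilon_{Cn}$ of $E$. Their total volume is $O(\lambda^{n/2})$. Taking the largest $n$ with $\varepsilon_{Cn}\ge\varepsilon$ gives $\kappa=1/(2C)$.

(c) The segment from $\delta$ to $\delta+2\varepsilon_m\mathbf 1$ avoids $E$, so $\mathcal P$ is constant on it. All three sets in (1) are therefore equal. The inclusion of plans gives safety. ∎

### 5.2 Complexity Analysis

Fix a system and a bounded box of thresholds. By Theorem 1(b,c), memory $m=O(\log(1/\eta))$ is exact outside an $\eta$ fraction of the box. The model $\mathcal A_m$ then has $Z=\mathrm{poly}(1/\eta)$ state–action pairs. The exponent depends on $|A|$ and $\lambda$, but not on the dimension of $S$.

Run the discrete algorithm of Anonymous on $\mathcal A_m$. Each coordinate of a rectangle's corner is one of $Z$ safety rewards, so each DecRect has at most $Z^d$ non-dominated rows. For fixed $d$, the computation takes $T\cdot\mathrm{poly}(1/\eta)$ arithmetic operations and evaluations of $g_a$ and $r$. The excluded thresholds are the same for every $T$ and $c$.

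Exactness can also be certified. The values of $\mathcal A_m$ at $\delta\pm\varepsilon_m\mathbf 1$ bracket $V^T(\delta,c)$, and they agree whenever $\operatorname{dist}(\delta,E)>2\varepsilon_m$.

### 5.3 Two Applications

*Goal rewards on a discrete scale.* Suppose a Lipschitz goal reward $h(s,a)$ is recorded as $\lfloor h(s,a)-\theta\rfloor$, in units as fine as desired, with $0<\theta<1$. Replace $a$ by the pairs $(a,j)$, where $j$ ranges over the possible recorded values. Give $(a,j)$ goal reward $j$ and an extra safety reward $h(s,a)-j$, with threshold $\theta$. The optimal value is unchanged. Hence a finite model is exact for all horizons whenever $(\delta,\theta)$ avoids a closed set of dimension $d$ in $\mathbb R^{d+1}$.

*Digit counts.* Fix $\beta_0>1$ and a digit set $A=\{0,\dots,b\}$. Give $A^{\mathbb N}$ the metric $\beta_0^{-i}$, where $i$ is the first index of disagreement. Start at $0^\infty$ and put
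$$g_a(x)=ax,\qquad r(x,a)=-f(ax),\qquad f(x)=\min\Big\{\beta\ge\beta_0:\sum_{i\ge1}x_i\beta^{-i}\le1\Big\}.$$
The function $f$ is Lipschitz, because the sum is uniformly Lipschitz in $x$ and multiplying $\beta$ by $t\ge1$ divides it by at least $t$.

A word occurs in greedy $\beta$-expansions of points of $[0,1)$ exactly when all its suffixes have sum below $1$. These words therefore lie between the reversed safe plans for $-\beta'$ and those for $-\beta$, whenever $\beta_0\le\beta'<\beta\le b+1$. So, outside a set of bases of Hausdorff dimension zero, their digit counts form a locally constant semilinear set. This is a finite-length counterpart of the theorem of Boyland et al.

### 5.4 Limits of the Theorem

*The exceptional set can be uncountable for $d=1$.* This is the classical Sturmian staircase, described by Boyland et al. Take $A=\{0,1\}$, $s_0=0$, $g_a(s)=(s+a)/2$, $r(s,a)=-g_a(s)$ and $c=(0,1)$. For irrational $\rho\in(0,1)$, put $u_i=\lceil i\rho\rceil-\lceil(i-1)\rho\rceil$ and $\delta=-\sum_iu_i2^{-i}$.

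A plan is safe exactly when each suffix of its reversal is lexicographically at most the equally long prefix of $u$. The reversal $u_1\cdots u_T$ qualifies, since factors of length $j$ have at most $\lceil j\rho\rceil$ ones. Every qualifying word splits into blocks $u_1\cdots u_{j-1}0$ with $u_j=1$, each with fewer than $j\rho$ ones, followed by a prefix of $u$. Thus $V^T=\lceil T\rho\rceil$. A finite deterministic model with integer goal rewards has a rational growth rate, so $\delta\in E$.

*Contraction is needed.* Let two actions both rotate the circle by an irrational multiple of $\pi$. Let their safety rewards be $1$ and $\cos s$, and their goal rewards $0$ and $1$. Then $V^T/T\to\arccos(\delta)/\pi$, so $E\supseteq[-1,1]$.

*Determinism is needed.* Use instead the transition $s\mapsto(s+\xi)/2$ with a fair random bit $\xi$, and safety rewards $1$ and $s$. The optimal expected average reward is $1-\delta$ on $(0,1)$.

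*State-dependent goals cannot be left unrounded.* In Example 1, let action $2$ earn $1-s$ and the other actions earn $0$. Then $V^T=1-2^{1-T}\lceil2^{T-1}\delta\rceil$, whose jumps become dense in $(0,1)$.

## 6 CONCLUSION AND FUTURE WORK

For contracting dynamics with action-dependent goals, continuous-state planning under safety thresholds reduces exactly to finite-state planning, for all horizons at once, outside a set of thresholds of codimension one.

The repeated narrowings make our exponent $\kappa$ extremely small, so the polynomial bound is not a practical one. Finding its true order is open. We also do not know whether, for affine systems with unrounded state-dependent goals, the long-run average value is locally constant at almost every threshold.

## REFERENCES

Anonymous. Multi-objective value iteration with parameterized threshold-based safety constraints. Manuscript under double-blind review.

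P. Boyland, A. de Carvalho, and T. Hall. On digit frequencies in β-expansions. *Transactions of the AMS*, 368, 2016.

X. Bressaud and A. Quas. Rate of approximation of minimizing measures. *Nonlinearity*, 20, 2007.

J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 47, 1979.

G. Contreras. Ground states are generically a periodic orbit. *Inventiones Mathematicae*, 205, 2016.

W. Cook, A. Gerards, A. Schrijver, and É. Tardos. Sensitivity theorems in integer linear programming. *Mathematical Programming*, 34, 1986.

A. Girard. Controller synthesis for safety and reachability via approximate bisimulation. *Automatica*, 48, 2012.

Z. Hao, I. Koval, and Z. Li. Prevalence of the periodicity of maximizing measures. arXiv:2611.34744, 2026.

E. Le Corronc, A. Girard, and G. Gössler. Mode sequences as symbolic states in abstractions of incrementally stable switched systems. *IEEE Conference on Decision and Control*, 2013.

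D. Lizotte, M. Bowling, and S. Murphy. Linear fitted-Q iteration with multiple reward functions. *Journal of Machine Learning Research*, 13, 2012.

R. Parikh. On context-free languages. *Journal of the ACM*, 13, 1966.

T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum of Mathematics, Pi*, 4, 2016.

A. W. To. Parikh images of regular languages: complexity and applications. arXiv:1002.1464, 2010.

## A BASIC FACTS ABOUT CIRCULATIONS

*Proof of Lemma 1.* (a) Repeatedly subtract a multiple of a directed cycle so as to empty an edge.

(b) Reverse the negative edges and argue as in (a). This gives $\phi=\sum_ib_i\zeta_i$, with at most $k^{N+1}$ conforming signed simple cycles. The vector $b$ lies in the cone
$$\Big\{b\ge0:\sum_ib_ip(\zeta_i)\in\operatorname{span}\Lambda\Big\}.$$
This cone is cut out of the orthant by at most $k$ integer equations with coefficients of size $2^{O(N)}$. Its extreme rays have at most $k+1$ nonzero coordinates, so by Cramer's rule they have integer generators of size $2^{O(N)}$. Multiply these by the index of $\Lambda$ in $\mathbb Z^k\cap\operatorname{span}\Lambda$, which is $2^{O(N)}$. Now apply Carathéodory's theorem to $b$.

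(c) The integer circulations on an edge set are generated by the fundamental cycles of a spanning forest. Among their vectors choose a maximal independent set, with a nonzero maximal minor $\Delta$ of size $2^{O(N)}$. Any other cycle vector, multiplied by $\Delta$, is an integer combination of the chosen ones. So in a representation of $z$, the other coefficients can be reduced modulo $\Delta$. Cramer's rule bounds the remaining coefficients.

(d) At a vertex of the polyhedron of circulations, the edges with $\phi>\beta$ form a forest. Every entry of the vertex is therefore a signed sum of values of $\beta$. The recession cone is generated by simple directed cycles. So the image in $\mathbb R^k$ is generated by half-integral points and integral rays of size $2^{O(N)}R$. Cramer's rule in dimension $k+1$ gives the inequalities. ∎

## B PROOF OF LEMMA 2

Write $P=P_L$, and let $B=2^{O(n)}$ be a positive integer bounding the norms of its columns. The circulations $(\nu\pm\phi)/2$ lie between $0$ and $\nu$, and one of them has its vector at distance at least $M/2$ from $L$. Decompose it into directed cycles $\omega$ with weights $\theta_\omega$, and discard those with $p(\omega)\in L$. Then
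$$\sum_\omega\theta_\omega\,\omega\le\nu,\qquad\sum_\omega\theta_\omega|Pp(\omega)|\ge M/2.$$

*Marking times.* Run a cycle $\omega$ of length $\ell$ periodically over times $t\in\mathbb Z$. Define a path $X(t)\in\mathbb Z^k$ with $X(0)=0$, whose increment on reading a letter is the corresponding column of $P$. Since $X(t+\ell)-X(t)=Pp(\omega)\ne0$, each point is visited finitely often.

We erase loops as follows. Let $F(t)$ be the last time at which the path visits $X(t+1)$. Then $F(t)>t$ and $F(t+\ell)=F(t)+\ell$. A periodic orbit of $F$ modulo $\ell$ lifts to an increasing sequence of *marks* $(t_i)_{i\in\mathbb Z}$ with
$$t_{i+1}=F(t_i),\qquad t_{i+h}=t_i+q\ell$$
for some $h,q\ge1$. Every mark is a last visit, so the points $X(t_i)$ are distinct. Consecutive ones are within distance $B$, so $hB\ge q|Pp(\omega)|$.

Give each pair $(\omega,i\bmod h)$ weight $\theta_\omega/q$. The total weight $W$ is at least $M/(2B)$. Choose a pair with probability proportional to its weight, and reindex so that the chosen mark is $t_0$. The law of the letters seen from $t_i$ does not depend on $i$.

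Write $[t,t']$ for the edge counts of the walk between times $t$ and $t'$. For fixed $i$ and $\tau$, at every level up to $N$,
$$\mathbb E\,[t_i,t_{i+1}]\le\nu/W,\qquad\mathbb E\,[t_i+\tau,t_i+\tau+1]\le\nu/W.\tag{8}$$
The first bound holds because $h$ consecutive segments make $q$ turns of the cycle. The second holds because $h$ consecutive marks are distinct modulo $q\ell$.

*Choosing a level.* This step is a form of the entropy decrement argument of Tao (2016). Fix a large integer $J$, and assume $N\ge2^JJn$. For $0\le j\le J$, cut the $2^JJn$ letters following $t_0$ into blocks of length $2^jJn$. Let $H_j$ be the sum of the entropies of these blocks. Then
$$2^JJn\log k\ge H_0\ge\dots\ge H_J\ge0.$$
The difference $H_j-H_{j+1}$ is the sum of the mutual informations of $2^{J-j-1}$ pairs of adjacent blocks. So for some $j<J$, two adjacent blocks of length $m=2^jJn$ have mutual information
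$$I\le2n'\log k,\qquad\text{where }n'=m/J\ge n.$$

Suppose these blocks meet at time $t_0+\tau$, where $0<\tau\le N$. Let $U_i$ and $V_i$ be the $m$ letters before and after time $t_i+\tau$. All the pairs $(U_i,V_i)$ have one law $\pi$, with marginals $\pi_1,\pi_2$.

The inequality of Bretagnolle & Huber (1979) gives $\sum\min(\pi,\pi')\ge2^{-\mathrm{KL}(\pi\|\pi')-1}$ for any two probability vectors. Consequently,
$$\rho:=\sum_{u,y}\min\{\pi(u,y),\pi_1(u)\pi_2(y)\}\ge2^{-I-1}.$$

*Closing segments.* The points $X(t_i)$ are distinct, and $|X(t_i+\tau)-X(t_i)|\le\tau B$. So at most $G=(2\tau B+1)^k$ indices share a value of $X(t_i+\tau)$. Put $Q=\lceil(G+1)/\rho\rceil$. Since $\tau\le N\le2^n$, we have $Q=2^{O(n')}$, with a constant independent of $J$.

Draw an independent word $Y$ with law $\pi_2$. *Accept* each $i\in\{1,\dots,Q\}$ with probability
$$\min\Big\{1,\frac{\pi(U_i,Y)}{\pi_1(U_i)\pi_2(Y)}\Big\}.$$
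Then
$$\Pr(i\text{ accepted},\ U_i=u,\ Y=y)=\min\{\pi(u,y),\pi_1(u)\pi_2(y)\}.\tag{9}$$
The expected number of accepted indices is $Q\rho\ge G+1$. Hence more than $G$ are accepted with probability at least $1/Q$. On that event, choose accepted $i<i'$ with $X(t_i+\tau)\ne X(t_{i'}+\tau)$.

Work at level $m$. Let $\langle u,y\rangle$ be the edge counts of the walk from $u$ to $y$ that reads the $m$ letters of $y$. Define
$$\zeta=[t_i+\tau,t_{i'}+\tau]+\langle U_{i'},Y\rangle-\langle U_i,Y\rangle,$$
and put $\zeta=0$ off the event. This is a difference of two walks from $U_i$ to $Y$, so it is an integer circulation. The labels of its last two terms cancel. On the event, therefore,
$$Pp(\zeta)=X(t_{i'}+\tau)-X(t_i+\tau)$$
is a nonzero integer vector of norm at most $(Q+2\tau)B=2^{O(n')}$.

The first term of $\zeta$ is at most $[t_1,t_Q+\tau]$, whose expectation is at most $(Q+\tau)\nu/W$ by (8). By (9) and then (8),
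$$\mathbb E\sum_{i\text{ accepted}}\langle U_i,Y\rangle\le\sum_{i=1}^Q\mathbb E\langle U_i,V_i\rangle\le Qm\,\nu/W.$$
Thus $\mathbb E|\zeta|\le K'\nu/W$, where $K'=Q+\tau+Qm=2^{O(n')}$.

Some nonzero value of $Pp(\zeta)$ has probability at least $2^{-O(n')}$. Keep the outcomes with that value, and give each the weight $x_\zeta=W\Pr(\zeta)/K'$. Then
$$\sum_\zeta x_\zeta|\zeta|\le\nu,\qquad\sum_\zeta x_\zeta\ge2^{-O(n')}M.$$
Their vectors lie in one nonzero coset of $L$, within distance $2^{O(n')}$ of $L$. Subtract an integer combination of the given basis from one of them to obtain $z$ with $|z|\le2^{O(n')}$.

The conclusion now holds in a window $(O(n'),m)$. Its width is at least $J/O(1)$, and $J$ was arbitrary. ∎

## C PROOF OF LEMMA 3

We prove by induction on $i\le k$ that, after narrowing, any cheap $x$ has the form
$$x=\sum_{l\le i}a_lz_l+e.$$
Here the $z_l$ are small and independent, $e$ is orthogonal to their span $L$, and all the vectors $a_lz_l$ and $|e|z_l$ are cheap. The case $i=0$ is trivial, and the case $i=k$ is the lemma.

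Suppose the statement holds for some $i<k$, and take such a decomposition. The vector $e$ is cheap, being a combination of cheap vectors. It suffices to find a small $z_{i+1}\notin L$ with $|e|z_{i+1}$ cheap. We can then move the projection of $e$ onto the enlarged span into the sum. This changes each coefficient by at most $2^{O(n)}|e|$ and does not increase $|e|$.

If $e=0$, take a coordinate vector outside $L$. Otherwise apply Lemma 2 with $\nu=\mu$ and $p(\phi)=2^{-n}e$. Rescaling $\sum_\zeta x_\zeta p(\zeta)$ gives a cheap vector
$$x'\in|e|z+L,$$
where $z\notin L$ is small. Apply the induction hypothesis to write $x'=\sum_{l\le i}a'_lz'_l+e'$, and let $L'$ be the span of the $z'_l$.

If $L'=L$, then the cheap vector $e'$ is the projection of $|e|z$ onto $L^\perp$. The difference $|e|z-e'$ lies in $L$ and has norm at most $|e||z|$. So it is a combination of the cheap vectors $|e|z_l$ with coefficients of size $2^{O(n)}$. Hence $|e|z$ is cheap, and we take $z_{i+1}=z$.

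If $L'\ne L$, then some $z'_l$ lies outside $L$, since the dimensions agree. We have
$$2^{-O(n)}|e|\le\operatorname{dist}(x',L)\le|e'|+2^n\sum_{z'_l\notin L}|a'_l|.$$
So some $z'_l\notin L$ satisfies $\max(|e'|,|a'_l|)\ge2^{-O(n)}|e|$. Both $|e'|z'_l$ and $a'_lz'_l$ are cheap, so $|e|z'_l$ is cheap. Take $z_{i+1}=z'_l$.

The number of narrowings used is bounded in terms of $k$. ∎

## D PROOF OF LEMMA 4

By (2), we may assume $|a|\ge2^{DN}$ for a large constant $D$. Choose a circulation $\phi$ with $|\phi|\le\mu$ and $p(\phi)=2^{-n}az$. Decompose it by Lemma 1(b) with $\Lambda=\mathbb Zz$. Some term $\theta\chi$ has $p(\chi)\ne0$ and $\theta\ge2^{-O(N)}|a|$. By conformity, $\mu\ge\theta$ on the support of $\chi$.

Decompose $\mu$ by Lemma 1(a), and let $\nu$ be the sum of the terms whose coefficient is at least $\sqrt{|a|}$. Every edge of $\chi$ lies on a cycle with coefficient at least $\theta/k^{N+1}$, which exceeds $\sqrt{|a|}$ when $D$ is large. Thus $|t\chi|\le\nu$ for some $t>0$. Also $\mu\ge\sqrt{|a|}$ on the support of $\nu$, at this level and every lower one.

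We build a list of independent small vectors, each the vector of an integer circulation supported in $\operatorname{supp}\nu$. Start with the empty list. If its span $L$ does not contain $z$, then $p(t\chi)\notin L$. Lemma 2 applied to $\nu$ and $t\chi$, including its last assertion, then supplies another member.

After at most $k$ rounds, the span contains $z$. By Cramer's rule, $qz$ is an integer combination of the list for some positive integer $q\le2^{O(n)}$. The same combination of the circulations has vector $qz$ and the required support. ∎
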